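\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lf}{\mathcal{L}_f}
\newcommand{\Lg}{\mathcal{L}_g}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimality of Feedback Controllers from Occupation Measures:
A Short Proof via Penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Majumdar,
Vasudevan, Tobenkin, and Tedrake. The theorem concerns control-affine
polynomial systems with inputs in a box, compact semialgebraic state and
target sets, and a fixed final time. It says that a linear program (LP) over
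occupation measures yields a feedback law whose backward reachable set (BRS)
has maximal volume. If the description of the state set includes a ball
constraint, semidefinite relaxations of the LP give outer approximations that
converge to this BRS in volume. The original proof rests on decomposing
solutions of Liouville's equation into trajectories. We replace the
decomposition by an explicit penalty that is finite only on closed-loop
trajectories reaching the target. A single chain of inequalities then gives
the value of the LP, the absence of a duality gap, and the optimality of the
feedback.
\end{abstract}

\section{Introduction}

A basic task in feedback design is to steer as many initial states as
possible to a target while respecting limits on the state and the input. The
set of states that a controller steers successfully is its \emph{backward
reachable set} (BRS). Building on work of Henrion and Korda \cite{HK},
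Majumdar, Vasudevan, Tobenkin, and Tedrake \cite{MVTT} showed that maximizing
the volume of the BRS amounts to solving a linear program (LP) over measures.
Their setting is a control-affine polynomial system with inputs in a box,
compact semialgebraic state and target sets, and a fixed final time. An
optimal controller is obtained as the density of one optimal measure with
respect to another, and the LP is approximated by semidefinite programs
(SDPs).

The difficulty lies in passing from measures back to trajectories. The
controller is only measurable, so even the existence of closed-loop solutions
needs proof. For this step, and for the value of the LP, \cite{MVTT} relies
on \cite{HK}.

\subsection{Our Contributions}

We prove the theorem from textbook real analysis, together with Putinar's
Positivstellensatz for the statements about SDPs. The argument has three
steps.
\begin{enumerate}
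\item The controller extracted from any feasible point of the LP has a BRS
whose volume is at least the value of that point. This follows from
Theorem~\ref{thm:curves} in Section~\ref{sec:liouville}.
\item No BRS has volume greater than the cost of a dual feasible point
(Lemma~\ref{lem:barrier}).
\item Some feasible point of the LP has value equal to the infimum of the
costs of strictly feasible polynomial dual points (Lemma~\ref{lem:hb}).
\end{enumerate}
These steps form a closed chain of inequalities, so all of them are
equalities. This is Theorem~\ref{thm:main} in Section~\ref{sec:lp}, which
contains Theorems 1--4 of \cite{MVTT}. Since the third step already concerns
polynomials, convergence of the SDPs under a ball constraint follows in a few
lines. Section~\ref{sec:convergence} recovers in this way Theorems 6 and 7
and Corollary 1 of \cite{MVTT}, and also proves its Theorem 8 on polynomial
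controllers. Theorem 5 of \cite{MVTT}, an auxiliary statement about SDP
duality at a fixed order, is neither used nor reproved.

\subsection{Relationship to Superposition-Based Techniques}

The proof in \cite{MVTT,HK} has three substantial ingredients. A family of
controls depending measurably on the initial state gives the lower bound on
the value of the LP. A closed-cone duality theorem \cite[Theorem 3.10]{AN}
removes the duality gap. Finally, a form of the \emph{superposition
principle} \cite[Lemma 3]{HK} represents each solution of Liouville's
equation by a measure on a space of curves.

There are two established routes to that principle. One smooths the measures,
solves the smoothed equation by characteristics, and identifies a weak limit
of the resulting measures on curves \cite[Theorem 8.2.1]{AGS}. The other goes
back to Young \cite{Young} and is carried out by Bernard \cite{Bernard}; see
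\cite{FV,Vinter,KSEL} for versions in optimal control. It tests the equation
against a smoothed value function, applies a separation theorem, and then
represents points of a closed convex hull as integrals over relaxed
trajectories. Recent work on relaxation gaps also passes through this
decomposition \cite{AKR}.

The second route is the closest to ours. Lemma~\ref{lem:value} is a version
of its first step, and its idea belongs to those authors. Smoothed value
functions are also used to analyze sum-of-squares programs in \cite{JP}. Our
observation is that this first step suffices when it is applied to the
penalty \eqref{eq:penalty}. We obtain less than superposition, namely one
curve from almost every initial point, but this is all that the definition of
the BRS asks for. As a result, the proof needs no measures on curves, no
relaxed controls, no disintegration, and no existence theory for differential
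equations. Closing the chain of inequalities also removes the measurable
choice of controls.

We have not seen this penalty used before, although summing rapidly
decreasing errors along curves is familiar from Fuglede's lemma
\cite{Fuglede}. Lemma~\ref{lem:hb} is the classical duality argument under a
Slater condition \cite{Luenberger}, written out for this LP. The use of
Putinar's theorem and of moment limits follows \cite{Lasserre,HK,MVTT}.

\section{Problem Formulation}

This section states the synthesis problem, extracts trajectories from
Liouville's equation, and proves that the LP solves the problem. The standard
results of real analysis that we name can be found in \cite{Folland}.

\subsection{Notation}

Measures are finite, nonnegative, and Borel unless we say otherwise. We write
$\lambda$ for Lebesgue measure, read as outer measure on sets not known to be
measurable, and $I_S$ for the indicator of a set $S$. For a compact set $K$,
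the space $C^1(K)$ consists of functions that are continuously differentiable
near $K$. By the Weierstrass theorem, such a function and its first
derivatives can be approximated uniformly on $K$ by a polynomial and its
first derivatives.

\subsection{Problem Statement}

Fix $T>0$ and consider the system
\begin{equation}\label{eq:system}
\dot x=f(t,x)+g(t,x)\,u(t,x),
\end{equation}
where $x\in\R^n$, the entries of $f$ and $g$ are polynomials, and $u$ takes
values in $U=[-1,1]^m$. Any other box reduces to $U$ by an affine change of
input.

\begin{assumption}\label{as:compact}
The state set $X\subset\R^n$ and the target set $X_T\subset X$ are nonempty
and compact. Each is defined by finitely many polynomial inequalities
$h_i\ge0$.
\end{assumption}

This assumption is in force throughout. Put $Z=[0,T]\times X$. A
\emph{control law} is a map $u:Z\to U$. As in \cite{MVTT}, its BRS $\X(u)$ is
the set of points $x$ for which some absolutely continuous curve
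$\gamma:[0,T]\to X$ satisfies \eqref{eq:system} for almost every $t$, with
$\gamma(0)=x$ and $\gamma(T)\in X_T$. The curve is not required to be unique.
The problem is to attain
\[
s^*=\sup_u\lambda(\X(u)).
\]
The supremum runs over all control laws, and the maximizers we obtain are
Borel.

\subsection{Liouville's Equation}\label{sec:liouville}

Let $b:Z\to\R^n$ be bounded and Borel. In this subsection, $\mu_0$, $\mu$,
and $\mu_T$ are measures on $X$, $Z$, and $X_T$ that satisfy
\emph{Liouville's equation} for $b$: for every $v\in C^1(Z)$,
\begin{multline}\label{eq:liouville}
\int v(T,\cdot)\,d\mu_T-\int v(0,\cdot)\,d\mu_0\\
=\int(\partial_tv+b\cdot\nabla_xv)\,d\mu .
\end{multline}

Choose $M>0$ with $|b|\le M$. Let $B\subset\R^n$ be the closed ball of radius
$M$ about the origin, and let $\Gamma$ be the set of all $M$-Lipschitz curves
$[-1,T]\to\R^n$. These curves are not subject to the dynamics or to the state
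constraint. Given a running cost $F$ and a terminal cost $\varphi$, define
for $-1\le t\le T$
\begin{align*}
J(t,\gamma)&=\int_t^TF(s,\gamma(s),\dot\gamma(s))\,ds+\varphi(\gamma(T)),\\
V(t,x)&=\inf\{J(t,\gamma):\gamma\in\Gamma,\ \gamma(t)=x\}.
\end{align*}

\begin{lemma}\label{lem:value}
Let $F:\R\times\R^n\times B\to[0,\infty)$ be bounded and uniformly
continuous. Let $\varphi:\R^n\to[0,\infty)$ be Lipschitz and vanish on $X_T$.
Then $V$ is continuous, and
\[
\int V(0,\cdot)\,d\mu_0\le\int F(t,x,b(t,x))\,d\mu .
\]
\end{lemma}

\begin{proof}
The function $V$ is the infimum over $\gamma\in\Gamma$ of the nonnegative
functions $(t,x)\mapsto J(t,\gamma-\gamma(t)+x)$. Moving $(t,x)$ to $(t',x')$
translates the curve by at most $|x-x'|+M|t-t'|$, preserves its velocity, and
changes the interval of integration by $|t-t'|$. These functions are
therefore equicontinuous, and $V$ is continuous.

Fix $\xi\in B$. Curves that begin with a segment of velocity $\xi$ show that,
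for $-1\le t<t+h\le T$,
\begin{multline}\label{eq:segment}
V(t,x)-V(t+h,x+h\xi)\\
\le\int_0^hF(t+s,x+s\xi,\xi)\,ds .
\end{multline}
For $0<\eps<1/4$, let $V_\eps$ and $F_\eps$ be the convolutions of $V$ and
$F$, in the variables $(t,x)$, with a smooth probability density supported in
$[\eps,2\eps]\times\{|x|\le\eps\}$. The convolution at time $t$ uses only
times in $[t-2\eps,t-\eps]$. Hence $V_\eps$ is smooth near $Z$, and averaging
\eqref{eq:segment} gives the same inequality for $V_\eps$ and $F_\eps$
whenever $(t,x)\in Z$ and $0<h<\eps$. Divide by $h$ and let $h\to0$ to get
\[
-\partial_tV_\eps(t,x)-\xi\cdot\nabla_xV_\eps(t,x)\le F_\eps(t,x,\xi)
\]
at every point of $Z\times B$. Set $\xi=b(t,x)$ and integrate against $\mu$.
By \eqref{eq:liouville},
\[
\int V_\eps(0,\cdot)\,d\mu_0-\int V_\eps(T,\cdot)\,d\mu_T
\le\int F_\eps(t,x,b)\,d\mu .
\]
As $\eps\to0$, we have $V_\eps\to V$ uniformly on $Z$ and $F_\eps\to F$
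uniformly. Since $V(T,\cdot)=\varphi=0$ on $X_T$, the claim follows.
\end{proof}

We now choose costs that force a curve to follow $b$, stay in $X$, and end in
$X_T$.

\begin{theorem}\label{thm:curves}
Suppose that $b$ is bounded and Borel and that \eqref{eq:liouville} holds.
Then for $\mu_0$-almost every $x$ there is a Lipschitz curve
$\gamma:[0,T]\to X$ with $\gamma(0)=x$, $\gamma(T)\in X_T$, and
$\dot\gamma(t)=b(t,\gamma(t))$ for almost every $t$.
\end{theorem}

\begin{proof}
By Lusin's theorem, for each $i\ge1$ there are a nonempty compact set
$K_i\subset Z$ with $\mu(Z\setminus K_i)\le2^{-i}$ and a continuous,
compactly supported map $b_i:\R^{1+n}\to B$ equal to $b$ on $K_i$. Put
$\varphi_N(x)=N\dist(x,X_T)$ and
\begin{multline}\label{eq:penalty}
F_N(t,x,\xi)=\sum_{i=1}^N\Big(|\xi-b_i(t,x)|\\
+\min\big\{1,\,N\dist((t,x),K_i)\big\}\Big).
\end{multline}
The corresponding $J_N$ and $V_N$ are nondecreasing in $N$. At $\xi=b(t,x)$,
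the $i$th summand is zero on $K_i$ and at most $2M+1$ elsewhere. So
Lemma~\ref{lem:value} gives
\[
\int V_N(0,\cdot)\,d\mu_0\le 2M+1\quad\text{for all }N.
\]
By monotone convergence, $\sup_NV_N(0,x)<\infty$ for $\mu_0$-almost every
$x$. Fix such an $x$ and a number $C>\sup_NV_N(0,x)$.

The sets
\[
\Gamma_N=\{\gamma\in\Gamma:\gamma(0)=x,\ J_N(0,\gamma)\le C\}
\]
are nonempty and nested. They are also closed under uniform convergence.
Indeed, $\int_0^T|\dot\gamma-b_i(t,\gamma)|\,dt$ is the length of the curve
\[
t\mapsto\gamma(t)-\int_0^tb_i(s,\gamma(s))\,ds,\qquad 0\le t\le T,
\]
which depends continuously on $\gamma$. Length is lower semicontinuous, being
the supremum of the lengths of inscribed polygons, and the remaining terms of
$J_N(0,\gamma)$ are continuous in $\gamma$. By the Arzel\`a--Ascoli theorem
the sets $\Gamma_N$ are compact, so some $\gamma$ lies in all of them.

Since $N\dist(\gamma(T),X_T)\le C$ for all $N$, we have $\gamma(T)\in X_T$.
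Since each $K_i$ is closed, monotone convergence gives
\[
\int_0^T\sum_{i=1}^\infty\Big(|\dot\gamma-b_i(t,\gamma)|
+1-I_{K_i}(t,\gamma)\Big)\,dt\le C.
\]
For almost every $t$, the terms of this series therefore tend to zero. For
such $t$, we have $b_i(t,\gamma(t))\to\dot\gamma(t)$, and
$(t,\gamma(t))\in K_i$ for all large $i$. Thus $\gamma(t)\in X$ and
$\dot\gamma(t)=b(t,\gamma(t))$. Finally, $\gamma$ is continuous and $X$ is
closed, so $\gamma(t)\in X$ for every $t\in[0,T]$.
\end{proof}

\subsection{BRS via an Infinite Dimensional LP}\label{sec:lp}

Write $\Lf v=\partial_tv+f\cdot\nabla_xv$ and $\Lg v=g^{\mathsf T}\nabla_xv$.
The primal program $P$ of \cite{MVTT} ranges over tuples of measures
\[
\nu=(\sigma^+,\sigma^-,\hat\sigma,\mu,\mu_0,\hat\mu_0,\mu_T).
\]
Here $\mu$ and the $m$ components of each of $\sigma^+,\sigma^-,\hat\sigma$
are measures on $Z$, while $\mu_0,\hat\mu_0$ are measures on $X$ and $\mu_T$
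is a measure on $X_T$. The program maximizes $\mu_0(X)$ subject to
\[
\sigma_j^++\sigma_j^-+\hat\sigma_j=\mu\quad(1\le j\le m),\qquad
\mu_0+\hat\mu_0=\lambda|_X,
\]
and, for all $v\in C^1(Z)$,
\begin{multline}\label{eq:primal}
\int v(T,\cdot)\,d\mu_T-\int v(0,\cdot)\,d\mu_0\\
=\int\Lf v\,d\mu+\sum_j\int(\Lg v)_j\,d(\sigma_j^+-\sigma_j^-).
\end{multline}

A \emph{feedback} of a feasible tuple is a Borel control law $u$ with
\[
u_j\,d\mu=d\sigma_j^+-d\sigma_j^-\qquad(1\le j\le m).
\]
Since $-\mu\le\sigma_j^+-\sigma_j^-\le\mu$, the Radon--Nikodym theorem shows
that a feedback exists and is unique $\mu$-almost everywhere. For any
feedback, \eqref{eq:primal} is Liouville's equation for $b=f+gu$.

The dual program $D$ ranges over triples $z=(v,w,p)$ in
$C^1(Z)\times C(X)\times C(Z)^m$. Define
\begin{align*}
Az&=\big(p-\Lg v,\ \ p+\Lg v,\ \ p,\ \ -\Lf v-\textstyle\sum_jp_j,\\
&\hspace{3.2cm} w-v(0,\cdot),\ \ w,\ \ v(T,\cdot)\big),\\
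e&=(0,0,0,0,1,0,0),\qquad \ell(z)=\int_Xw\,d\lambda .
\end{align*}
Each entry of $Az$ and $e$ is read on the set that carries the matching entry
of $\nu$. Thus $Az$ and $e$ are continuous functions, and $\nu$ is a measure,
on one compact space $\Omega$: the disjoint union of $3m+1$ copies of $Z$,
two copies of $X$, and one copy of $X_T$. The program $D$ minimizes $\ell(z)$
subject to $Az\ge e$.

Collecting the terms in $v$, $w$, and $p$ shows that a measure $\nu$ on
$\Omega$ is feasible for $P$ exactly when
\begin{equation}\label{eq:feasible}
\int_\Omega Az\,d\nu=\ell(z)\quad\text{for all }z.
\end{equation}
By density, it is enough to check polynomial $z$. The value of $\nu$ is
$\mu_0(X)=\int e\,d\nu$. Let $p^*$ and $d^*$ be the optimal values of $P$ and
$D$, and put
\[
d^\circ=\inf\{\ell(z):z\text{ polynomial},\ Az>e\text{ on }\Omega\}\ge d^*.
\]

\begin{lemma}\label{lem:barrier}
If $(v,w,p)$ is feasible for $D$ and $u$ is a control law, then
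$w\ge I_{\X(u)}$ on $X$. Hence $s^*\le d^*$.
\end{lemma}

\begin{proof}
Let $\gamma$ be a curve witnessing $x\in\X(u)$. For almost every $t$,
\[
\tfrac{d}{dt}v(t,\gamma(t))=\Lf v+u\cdot\Lg v
\le\Lf v+\textstyle\sum_jp_j\le0 .
\]
So $w(x)\ge1+v(0,x)\ge1+v(T,\gamma(T))\ge1$. Also $w\ge0$ on $X$, which gives
$\lambda(\X(u))\le\int_X w\,d\lambda$.
\end{proof}

\begin{lemma}\label{lem:hb}
Some feasible tuple of $P$ has $\mu_0(X)=d^\circ$.
\end{lemma}

\begin{proof}
The triple $z^\circ$ given by $v=1+(m+1)(T-t)$, $w=2+(m+1)T$, and $p_j=1$
satisfies $Az^\circ\ge1$. For $\psi\in C(\Omega)$, set
\[
q(\psi)=\inf\{\ell(z):z\text{ polynomial},\ Az>\psi\text{ on }\Omega\}.
\]
Large multiples of $z^\circ$ show that $q(\psi)<\infty$. Since $w$ is an
entry of $Az$, we have $q(\psi)\ge-\lambda(X)\|\psi\|_\infty$. As $A$ and
$\ell$ are linear, $q$ is sublinear. Adding small multiples of $z^\circ$
shows that
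\begin{equation}\label{eq:q}
q(\psi)\le\ell(z)\quad\text{if $z$ is polynomial and }Az\ge\psi .
\end{equation}

By the Hahn--Banach theorem there is a linear functional $\nu\le q$ on
$C(\Omega)$ with $\nu(e)=q(e)=d^\circ$. Taking $z=0$ in \eqref{eq:q} gives
$\nu(\psi)\le0$ for $\psi\le0$, so $\nu$ is a measure by the Riesz
representation theorem. For polynomial $z$, \eqref{eq:q} also gives
$\nu(\pm Az)\le\pm\ell(z)$, which is \eqref{eq:feasible}.
\end{proof}

The main theorem now follows.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:compact}:
\begin{enumerate}
\item[(a)] The supremum in $P$ is attained, and $p^*=d^*=d^\circ=s^*$.
\item[(b)] For every feedback $u$ of every optimal tuple, $\X(u)$ is Lebesgue
measurable and has the maximal volume $s^*$. Any two feedbacks of the tuple
agree $\mu$-almost everywhere.
\item[(c)] Let $\X^*$ be any measurable BRS of volume $s^*$. Every feasible
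point of $D$ has $w\ge I_{\X^*}$ on $X$. Along some sequence of feasible
points, $w\to I_{\X^*}$ in $L^1(X)$ and almost uniformly.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be a feedback of any feasible tuple. Theorem~\ref{thm:curves},
applied to $b=f+gu$, gives a Borel set $G\subset\X(u)$ with
$\mu_0(G)=\mu_0(X)$. Using $\mu_0\le\lambda$ and Lemma~\ref{lem:barrier}, we
obtain
\begin{equation}\label{eq:chain}
\mu_0(X)\le\lambda(G)\le\lambda(\X(u))\le s^*\le d^*\le d^\circ .
\end{equation}
By Lemma~\ref{lem:hb}, the two ends are equal for some tuple. This proves
(a), and shows that equality holds throughout \eqref{eq:chain} for every
optimal tuple. In that case $\X(u)\setminus G$ is null, so $\X(u)$ is
measurable and has volume $s^*$. Uniqueness of the feedback was noted above,
so (b) holds.

For (c), Lemma~\ref{lem:barrier} gives $w\ge I_{\X^*}$, and hence
\begin{equation}\label{eq:l1}
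\|w-I_{\X^*}\|_{L^1(X)}=\ell(z)-d^*
\end{equation}
for every feasible $z$. Along a minimizing sequence, $w$ therefore converges
to $I_{\X^*}$ in $L^1(X)$. A subsequence converges almost everywhere, and so
almost uniformly by Egorov's theorem.
\end{proof}

\section{Semidefinite Implementation}

We next recall the SDPs that approximate $P$ and $D$, and deduce their
convergence from the equality $d^\circ=d^*$.

\subsection{Approximating Problems}

Each piece of $\Omega$ is defined by polynomial inequalities $h_i\ge0$. For
$Z$, these are the inequalities of $X$ together with $t(T-t)\ge0$. Call a
polynomial \emph{certified} on a piece if it has the form
\begin{equation}\label{eq:sos}
s_0+\textstyle\sum_is_ih_i,
\end{equation}
where each $s_i$ is a sum of squares of polynomials. For $k\ge1$, let $Q_k$
be the set of tuples of polynomials, one for each piece, that have such
representations with all terms of degree at most $2k$.\footnote{In the dual
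SDP of \cite{MVTT}, the degree bound is placed on the $s_i$ and on the sum.
The statements about $D_k$ below hold for that convention too, with the same
proof.}

The program $D_k$ minimizes $\ell(z)$ over polynomial triples $z$ of degree
at most $2k$ with $Az-e\in Q_k$. The program $P_k$ maximizes $y(e)$ over
linear functionals $y$ on polynomial tuples of degree at most $2k$, subject
to two conditions: $y\ge0$ on $Q_k$, and $y(Az)=\ell(z)$ whenever $z$ and
$Az$ have degree at most $2k$. The first condition says that the moment and
localizing matrices of $y$ are positive semidefinite. Let $d_k^*$ and $p_k^*$
be the optimal values. Note that $z=(0,1,0)$ is feasible for every $D_k$.

We label the components of $y$ by the measures they stand for. The controller
that \cite{MVTT} extracts from $y$ has polynomial entries $u_j$ of degree at
most $k$ satisfying
\begin{equation}\label{eq:extract}
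y^\mu(r\,u_j)=y^{\sigma_j^+}(r)-y^{\sigma_j^-}(r)
\quad\text{if }\deg r\le k .
\end{equation}

\begin{assumption}\label{as:ball}
The inequalities defining $X$, and those defining $X_T$, each include one of
the form $C-|x|^2\ge0$.
\end{assumption}

By compactness, adding such inequalities does not change the sets. In
\cite{MVTT} this is stated only for $X$, and Remark~\ref{rem:ball} shows that
the inequality for $X$ is in fact enough.

Putinar's theorem \cite{Putinar} states that if some polynomial $C-|x|^2$ has
the form \eqref{eq:sos}, then so does every polynomial that is strictly
positive on $\{x:h_i(x)\ge0\text{ for all }i\}$. It applies to $Z$ as well as
to $X$ and $X_T$, because $T^2-t^2=(T-t)^2+2t(T-t)$. Thus, for every
polynomial tuple $\psi$,
\begin{equation}\label{eq:putinar}
\psi>0\text{ on }\Omega\ \Longrightarrow\ \psi\in Q_k\text{ for all large }k.
\end{equation}

\subsection{Convergence of Approximating Problems}\label{sec:convergence}

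Let $\X^*$ be as in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sdp}
Under Assumptions \ref{as:compact} and \ref{as:ball}, $p_k^*$ and $d_k^*$
converge monotonically from above to $\lambda(\X^*)$. Let $z_k=(v_k,w_k,p_k)$
be optimal for $D_k$, or merely feasible with $\ell(z_k)-d_k^*\to0$. Then:
\begin{enumerate}
\item[(a)] $w_k$ converges from above to $I_{\X^*}$ in $L^1(X)$;
\item[(b)] $\min_{i\le k}w_i$ converges from above to $I_{\X^*}$ in $L^1(X)$
and almost uniformly;
\item[(c)] the sets $\X_k=\{x\in X:w_k(x)\ge1\}$ contain $\X^*$, and
$\lambda(\X_k\setminus\X^*)\to0$.\footnote{The restriction to $x\in X$ is
implicit in \cite[Theorem 7]{MVTT}. It is needed: if $f=0$, $g=0$, and
$X_T=X$, then $w_k=1$ is optimal.}
\end{enumerate}
\end{theorem}

\begin{proof}
The feasible sets of $D_k$ increase with $k$ and lie in that of $D$. By
\eqref{eq:putinar}, their union contains every polynomial $z$ with $Az>e$. So
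$d_k^*$ decreases to a limit between $d^*$ and $d^\circ$, both of which equal
$\lambda(\X^*)$. Restricting functionals gives $p^*\le p_{k+1}^*\le p_k^*$.
For feasible $y$ and $z$ we have $y(e)\le y(Az)=\ell(z)$, so
$p_k^*\le d_k^*$. Hence $p_k^*$ has the same limit.

Now (a) follows from Lemma~\ref{lem:barrier} and \eqref{eq:l1}. The functions
in (b) decrease with $k$ and lie between $I_{\X^*}$ and $w_k$. They therefore
converge in $L^1(X)$ and almost everywhere, and Egorov's theorem applies.
Part (c) follows from (a), since
$I_{\X_k\setminus\X^*}\le w_k-I_{\X^*}$ on $X$.
\end{proof}

It remains to treat the polynomial controllers, for which \cite{MVTT} gives a
sketch. We follow that sketch and add the estimate needed for test functions
that are not polynomials.

\begin{theorem}\label{thm:controllers}
Under Assumptions \ref{as:compact} and \ref{as:ball}, let $y_k$ be optimal
for $P_k$, or merely feasible with $y_k(e)\to p^*$. Then a subsequence of
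$y_k$ converges, moment by moment, to an optimal tuple $\nu^*$ of $P$.

Suppose also that $u_k$ is extracted from $y_k$ by \eqref{eq:extract}, and
that $\mu_k$ is a measure on $Z$ whose moments up to degree $2k$ are those of
$y_k^\mu$. Let $\mu^*$ be the $\mu$-entry of $\nu^*$, and let $u^*$ be a
feedback of $\nu^*$. Then, along the subsequence,
\[
\int v\,u_{k,j}\,d\mu_k\to\int v\,u_j^*\,d\mu^*
\]
for every $v\in C(Z)$ and every $j$.
\end{theorem}

\begin{proof}
The entries of $Az^\circ-1$ are nonnegative constants, so
$0\le y_k(1)\le\ell(z^\circ)$. Given a polynomial tuple $\psi$ and a number
$c>\|\psi\|_\infty$, apply \eqref{eq:putinar} to $c\pm\psi$. This gives
$|y_k(\psi)|\le c\,\ell(z^\circ)$ for large $k$. By a diagonal argument, a
subsequence converges to a linear functional $y$ on all polynomial tuples. By
\eqref{eq:putinar}, $y(\psi)\ge0$ whenever $\psi>0$ on $\Omega$. So
$|y(\psi)|\le y(1)\|\psi\|_\infty$ for all $\psi$, and $y$ extends to a
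measure $\nu^*$ on $\Omega$. This measure satisfies \eqref{eq:feasible} and
has value $p^*$.

By \eqref{eq:extract}, the second claim holds for polynomial $v$. It extends
to $C(Z)$ by density once we bound $\int|u_{k,j}|\,d\mu_k$ uniformly in $k$.
Put $r=u_{k,j}$. The components of $y_k$ are nonnegative on $(1\pm r)^2$ and
on $1+r^2$, and
$y_k^{\sigma_j^+}+y_k^{\sigma_j^-}+y_k^{\hat\sigma_j}=y_k^\mu$. Hence
\[
y_k^\mu(r^2)=y_k^{\sigma_j^+}(r)-y_k^{\sigma_j^-}(r)
\le\tfrac12\,y_k^\mu(1+r^2).
\]
So $\int r^2\,d\mu_k\le\mu_k(Z)$, and the Cauchy--Schwarz inequality gives
$\int|r|\,d\mu_k\le\mu_k(Z)\le\ell(z^\circ)$.
\end{proof}

\begin{remark}\label{rem:ball}
Theorems \ref{thm:sdp} and \ref{thm:controllers} remain true without the ball
constraint for $X_T$. Choose $C$ so that $h=C-|x|^2$ is positive on $X$. By
Putinar's theorem, any polynomial $\psi>0$ on $X_T$ can be written as
$s+s'h$, where $s$ is certified on $X_T$ and $s'$ is a sum of squares. Let
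polynomials $r$ tend to $\sqrt h$ in $C^1(X)$. Then the polynomials $s+s'r^2$
are certified on $X_T$ and tend to $\psi$ in $C^1(X)$.

For Theorem~\ref{thm:sdp}, take a polynomial $z$ with $Az>e$, apply this to
$\psi=v(T,\cdot)$, and replace $v$ by $v+s'(r^2-h)$. The terminal constraint
becomes certified, the cost is unchanged, and the other constraints stay
strict when $r$ is close enough to $\sqrt h$.

For Theorem~\ref{thm:controllers}, the moment form of \eqref{eq:primal}, with
$v$ independent of $t$, expresses $y_k^{\mu_T}$ in terms of the other
components. It therefore converges along with them, to a functional that is
continuous in the $C^1(X)$ norm. This limit is nonnegative on certified
polynomials, and hence on all polynomials positive on $X_T$. The rest of the
proof is unchanged.
\end{remark}

\section{Examples}

Two small examples explain the role of null sets in Theorem~\ref{thm:main}.
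Both use the single integrator $\dot x=u$ with $T=1$, $X=[-2,2]$, and
$X_T=\{0\}$. The law $u=-\operatorname{sign}x$, with
$\operatorname{sign}0=0$, has the largest possible BRS, namely $[-1,1]$. It
is a feedback of an optimal tuple in which $\mu$ is area measure on the
triangle $\{0\le t\le1,\ |x|\le1-t\}$ plus the measure $2t\,dt$ on the line
$x=0$.

\subsection{Changing the Law on a $\mu$-Null Set}

Redefine $u$ to be $0$ on the segment $x=1-t$. The result is still a feedback
of the same tuple. The point $1$ is lost from the BRS, since it can reach the
target only by following that segment with velocity $-1$. So the exceptional
set in Theorem~\ref{thm:curves} can meet the support of $\mu_0$, although the
volume of the BRS is unaffected.

\subsection{Changing the Law on a Lebesgue-Null Set}

Instead, redefine $u$ to be $1$ on the line $x=0$. Along any solution, $|x|$
is nonincreasing and falls at unit rate while it is positive, but no solution
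can now rest at $0$. The BRS shrinks to $\{-1,1\}$. This is why we treat
control laws as functions defined at every point, and do not identify laws
that agree Lebesgue-almost everywhere.

\section{Conclusion}

We have reproved the optimality and convergence results of \cite{MVTT}
without decomposing occupation measures into trajectories. The passage from
measures to closed-loop solutions takes one value function inequality and one
penalty, after which the main theorem is the equality case of
\eqref{eq:chain}. Theorem~\ref{thm:main} uses only continuity of $f$ and $g$
and compactness of $X$ and $X_T$; the polynomial structure matters only for
the SDPs. As in \cite{MVTT}, the polynomial controllers are shown to converge
only weakly, and we make no claim about the convergence of their own backward
reachable sets.

\end{document}
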